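\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{physics}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage[english]{babel}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Esq}{E_{\mathrm{sq}}}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\ran}{ran}

\title{Which two-qubit states can be squashed in finite dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Squashed entanglement is half the infimum of the conditional mutual information $I(A:B\mid E)$ over the extensions of a state $\rho_{AB}$. Ahmed and Smith recently showed that, for a partially dephased Bell pair, no finite dimensional $E$ reaches this infimum. We find all two-qubit states for which some finite dimensional $E$ does. They are the separable states and, up to local unitaries, the mixtures of $\ket{00}$ with one pure state $a\ket{10}+b\ket{01}$. For these mixtures, which include the amplitude damped Bell pairs and the two-qubit marginals of $W$ states, a single qubit is optimal. This gives their squashed entanglement in closed form, and shows that a known upper bound on the squashed entanglement of the qubit amplitude damping channel is exact. The main tool for the exact value is an integral formula that expresses the conditional mutual information of any extension of these mixtures through negative eigenvalues of a family of Hermitian matrices.
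\end{abstract}

\section{Preliminaries}

All systems are finite dimensional, logarithms are in base $2$, and $h_2$ is the binary entropy. The \textit{conditional mutual information} (CMI) is
\begin{align}
I(A:B\mid E)=S(AE)+S(BE)-S(ABE)-S(E).
\end{align}
Let $E_D(\rho)$ be the minimum of $\frac12 I(A:B\mid E)$ over extensions of $\rho=\rho_{AB}$ with $\dim E\le D$. The minimum exists by compactness, and it vanishes only if $\rho$ is separable~\cite{HJPW}. The \textit{squashed entanglement}~\cite{CW} is $\Esq(\rho)=\inf_D E_D(\rho)$.

Ahmed and Smith~\cite{AS} proved that a partially dephased Bell pair has $E_{3D+2}<E_D$ for every $D$, so that its squashed entanglement is never attained. Their example has since been applied to the quantum information bottleneck~\cite{Wolff}. Lami~\cite{Lami} showed that the trivial extension is not optimal for any full rank non-product state. Qiu, Han and Gu~\cite{QHG} showed that no classical extension is optimal for any mixed entangled state of two qubits. In higher dimensions, optimal extensions are known for some special mixed states~\cite{CWlock,CL,Lami}. To our knowledge, none was known for a mixed entangled state of two qubits.

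In this article we ask how much the choice of dephasing noise in~\cite{AS} matters. Is there any noise that leaves a pair of qubits mixed and entangled, but with a finite dimensional optimal extension? We show that amplitude damping does this, and that the states it produces from pure states in Schmidt form are the only examples, up to local unitaries.

We begin with two facts about matrices. Let $M_0,M_1$ be $n\times n$ matrices with
\begin{align}\label{eq:norms}
\Tr M_1^\dagger M_1=p>0,\qquad \Tr M_0^\dagger M_0=1-p,\qquad \Tr M_1^\dagger M_0=\kappa .
\end{align}
For $y\ge0$, define the Hermitian matrix of unit trace
\begin{align}
\sigma_y=\begin{pmatrix}
M_0M_0^\dagger+(1-y)M_1M_1^\dagger & \sqrt y\,M_0M_1^\dagger\\
\sqrt y\,M_1M_0^\dagger & y\,M_1M_1^\dagger
\end{pmatrix},
\end{align}
and define $\tilde\sigma_y$ in the same way from $M_0^\dagger,M_1^\dagger$. For $0\le y\le1$ these are states, since
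\begin{align}\label{eq:T}
\sigma_y=T_yT_y^\dagger,\qquad \tilde\sigma_{1-y}=T_y^\dagger T_y,\qquad
T_y=\begin{pmatrix}M_0&\sqrt{1-y}\,M_1\\ \sqrt y\,M_1&0\end{pmatrix}.
\end{align}
In this range $\sigma_y$ is obtained from $\sigma_1$ by amplitude damping with transmissivity $y$. For $y>1$ the matrices need not be positive. Writing $X_-\ge0$ for the negative part of a Hermitian matrix $X$, we put
\begin{align}
N(y)=\Tr\,(\sigma_y)_-+\Tr\,(\tilde\sigma_y)_- .
\end{align}

\begin{lemma}\label{lem:ineq}
For every $y>1$,
\begin{align}
N(y)\ge (2y-1)p-1+\frac{|\kappa|^2}{(2y-1)p}.
\end{align}
\end{lemma}
\begin{proof}
By continuity we may assume that $M_1$ is invertible. Replacing $M_i$ by $UM_iV$ with $U,V$ unitary, we may also assume $M_1=\mathrm{diag}(m_1,\dots,m_n)$ with $m_i>0$. Let $\mu_{ij}$ be the entries of $M_0$. We have
\begin{align}\label{eq:split}
\sigma_y=XX^\dagger-(y-1)YY^\dagger,\qquad
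X=\begin{pmatrix}M_0\\ \sqrt y\,M_1\end{pmatrix},\quad
Y=\begin{pmatrix}M_1\\0\end{pmatrix}.
\end{align}
For any $n\times n$ matrix $Z$, put $J=\begin{pmatrix}\I&-Z\end{pmatrix}$. Then $J^\dagger(\I+ZZ^\dagger)^{-1}J$ is a projector. Testing $-\sigma_y$ against it, and using $\I-ZZ^\dagger\le(\I+ZZ^\dagger)^{-1}\le\I$, gives
\begin{align}
\Tr\,(\sigma_y)_-&\ge (y-1)\left(p-\|Z^\dagger M_1\|_2^2\right)-\|M_0-\sqrt y\,ZM_1\|_2^2\nonumber\\
&=(y-1)p-\sum_{i,j}\left[(y-1)m_i^2|Z_{ij}|^2+|\mu_{ij}-\sqrt y\,m_jZ_{ij}|^2\right].
\end{align}
Optimizing each entry $Z_{ij}$ separately, we obtain
\begin{align}
\Tr\,(\sigma_y)_-\ge (y-1)p-\sum_{i,j}w_{ij}|\mu_{ij}|^2,\qquad
w_{ij}=\frac{(y-1)m_i^2}{(y-1)m_i^2+ym_j^2}.
\end{align}
The same bound holds for $\tilde\sigma_y$ with $w_{ji}$ in place of $w_{ij}$. Now $w_{ij}\le m_i^2/(m_i^2+m_j^2)$, so $w_{ij}+w_{ji}\le1$, while $2w_{ii}=1-1/(2y-1)$. Adding the two bounds,
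\begin{align}
N(y)\ge 2(y-1)p-(1-p)+\frac1{2y-1}\sum_i|\mu_{ii}|^2 .
\end{align}
Finally, $|\kappa|^2=|\sum_i m_i\mu_{ii}|^2\le p\sum_i|\mu_{ii}|^2$ by the Cauchy--Schwarz inequality.
\end{proof}

The second fact is modeled on Frenkel's formula~\cite{Frenkel}, which writes the relative entropy as an integral of negative parts. Block log-determinants related to the one below are used in~\cite{Tang} to study the classical capacity of amplitude damping.

\begin{lemma}\label{lem:int}
Let $0<\eta<1$, and let $g(y)=\log\left(1+\frac{\eta(1-\eta)}{y(y-1)}\right)$ for $y>1$. Then
\begin{align}\label{eq:int}
S(\sigma_\eta)+S(\sigma_{1-\eta})-S(\sigma_1)-S(\sigma_0)=\int_1^\infty|g'(y)|\,N(y)\,dy .
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:split}, $N(y)\le2(y-1)$, and $(y-1)|g'(y)|$ is integrable. Both sides of \eqref{eq:int} are therefore continuous in $(M_0,M_1)$, and we may assume that $M_1$ is invertible. Fix $\lambda>0$ and consider
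\begin{align}
H(y)=\begin{pmatrix}
\lambda+(1-y)M_1M_1^\dagger&\sqrt\lambda\,M_0\\
\sqrt\lambda\,M_0^\dagger&-\lambda-yM_1^\dagger M_1
\end{pmatrix}=H(0)-yR,
\end{align}
where $R=M_1M_1^\dagger\oplus M_1^\dagger M_1>0$. For $y\geq0$, eliminating the lower right block of either $H(y)$ or $\lambda+\sigma_y$ leaves the same Schur complement,
\begin{align}
\lambda+(1-y)M_1M_1^\dagger+\lambda M_0(\lambda+yM_1^\dagger M_1)^{-1}M_0^\dagger .
\end{align}
Hence, with $\nu$ counting negative eigenvalues,
\begin{align}
q(y):=\det(\lambda+\sigma_y)=(-1)^n\det H(y),\qquad \nu(H(y))=n+\nu(\lambda+\sigma_y).
\end{align}
Thus $q$ is a polynomial whose roots $y_1,\dots,y_{2n}$ are the eigenvalues of $R^{-1/2}H(0)R^{-1/2}$. They are real, and $\nu(H(y))=\#\{k:y_k<y\}$. On $[0,1]$ we have $\lambda+\sigma_y>0$, so no root lies there and exactly $n$ roots are negative. It follows that $\nu(\lambda+\sigma_y)=\#\{k:1<y_k<y\}$ for $y>1$.

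The same argument applies to $\tilde\sigma_y$. By \eqref{eq:T} its polynomial is $q(1-y)$, with roots $1-y_k$. Setting $z_k=\max(y_k,1-y_k)>1$, we get
\begin{align}
\nu(\lambda+\sigma_y)+\nu(\lambda+\tilde\sigma_y)=\#\{k:z_k<y\}\qquad(y>1).
\end{align}
Since $(y_k-\eta)(y_k-1+\eta)=z_k(z_k-1)+\eta(1-\eta)$ and $g$ decreases to zero,
\begin{align}
\log\frac{q(\eta)q(1-\eta)}{q(1)q(0)}=\sum_kg(z_k)
=\int_1^\infty|g'(y)|\left[\nu(\lambda+\sigma_y)+\nu(\lambda+\tilde\sigma_y)\right]dy .
\end{align}
We now integrate over $\lambda>0$. On the right, $\int_0^\infty\nu(\lambda+X)\,d\lambda=\Tr X_-$. On the left, any state $\sigma$ satisfies $\int_0^\ell\log\det(\lambda+\sigma)\,d\lambda=S(\sigma)+c_\ell+o(1)$ as $\ell\to\infty$, where $c_\ell$ depends only on $\ell$ and the dimension. The four constants cancel, which proves \eqref{eq:int}.
\end{proof}

We also need necessary conditions for an extension to be optimal. We work with purified extensions $\ket\omega_{ABEF}$, which need not be normalized. For a subsystem $X$, let $V_X$ be the support of $\omega_X$, let $\Pi_X$ be its projector, and let $S(X)=-\Tr\omega_X\log\omega_X$. Logarithms are zero on kernels, and identity factors are left implicit. The CMI is
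\begin{align}
I(\omega):=I(A:B\mid E)_\omega=S(B|E)_\omega+S(B|F)_\omega .
\end{align}
It is homogeneous of degree two in the vector. It is also symmetric under $A\leftrightarrow B$ and under $E\leftrightarrow F$. The same symmetries hold for the vector $K\ket\omega$, where
\begin{align}
K=\log\omega_{ABE}+\log\omega_E-\log\omega_{AE}-\log\omega_{BE}.
\end{align}
As in~\cite{AS}, we use Siddhu's entropic singularity~\cite{Siddhu}. If $\alpha,\beta\ge0$ and $\Pi$ projects onto the support of $\alpha$, then as $t\downarrow0$,
\begin{align}\label{eq:sing}
S(\alpha+t\beta)=S(\alpha)+\Tr[(\I-\Pi)\beta]\;t\log(1/t)+O(t).
\end{align}
Part (b) of the next lemma is a quantum counterpart of a support condition obtained in~\cite{QHG} for classical extensions.

\begin{lemma}\label{lem:opt}
Let the state $\rho$ have support $\M\subseteq A\otimes B$, with projector $P$. Suppose that $\omega_{AB}=\rho$, $V_E=E$, $V_F=F$, $\dim E\le D$ and $I(\omega)=2E_{D+1}(\rho)$.
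\begin{enumerate}
\item[(a)] There is a Hermitian operator $\Lambda$ on $\M$ with $PK\ket\omega=\Lambda\ket\omega$. It satisfies $\Tr\Lambda\rho=I(\omega)$, and $\langle v|\Lambda|v\rangle\le0$ for every product vector $v\in\M$.
\item[(b)] $P(\Pi_{AE}+\Pi_{BE})P\le P+\Pi_{ABE}$, and the same holds with $F$ in place of $E$.
\item[(c)] If $I(\omega)=2\Esq(\rho)$, then $I(\phi)\ge\Tr\Lambda\phi_{AB}$ for every vector $\phi\in\M\otimes E'\otimes F'$ and all $E',F'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Enlarge $E$ and $F$ by orthogonal summands $E'$ and $F'$. Take them one dimensional for (a) and (b), and arbitrary for (c). Then $\omega$ minimizes $I$ among the vectors of $\M\otimes(E\oplus E')\otimes(F\oplus F')$ with marginal $\rho$.

The entropy across a cut with coefficient matrix $T$ is $\frac12\Tr\varphi\left(\begin{smallmatrix}0&T\\T^\dagger&0\end{smallmatrix}\right)$, where $\varphi(x)=-x^2\log x^2$ is $C^1$ on $\mathbb R$. So $I$ is a $C^1$ function of the vector, even where ranks drop, and its derivative at $\omega$ in the direction $\xi$ is $2\,\mathrm{Re}\,\langle\xi|K|\omega\rangle$. The marginal map has surjective derivative at $\omega$, because for $X$ acting on $\M$ it sends $X\ket\omega$ to $X\rho+\rho X^\dagger$. The Lagrange multiplier rule now gives a Hermitian $\Lambda$ with $PK\ket\omega=\Lambda\ket\omega$. This equation determines $\Lambda$ independently of $E',F'$, and it gives $\Tr\Lambda\rho=\langle\omega|K|\omega\rangle=I(\omega)$.

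Suppose that vectors $\omega^t$ in this space tend to $\omega$ as $t\downarrow0$ and have marginals $\rho+t\tau$. On $\M$, put $g_t=\rho^{1/2}(\rho+t\tau)^{-1/2}=\I+tX+O(t^2)$, so that $X\rho+\rho X^\dagger=-\tau$. The vector $g_t\omega^t$ has marginal $\rho$, and therefore
\begin{align}\label{eq:repair}
I(\omega)\le I(g_t\omega^t)=I(\omega^t)-t\Tr\Lambda\tau+o(t).
\end{align}
First take $\omega^t=\omega+\sqrt t\,\phi$ with $\phi\in\M\otimes E'\otimes F'$. Then $I(\omega^t)=I(\omega)+tI(\phi)$, so \eqref{eq:repair} gives $I(\phi)\ge\Tr\Lambda\phi_{AB}$. This proves (c) and the rest of (a). Next take $\omega^t=\omega+\sqrt t\ket v_{ABE}\ket0_{F'}$ with $v\in\M\otimes E$. By \eqref{eq:sing},
\begin{align}\label{eq:logterm}
I(\omega^t)=I(\omega)+\langle v|\,\I+\Pi_{ABE}-\Pi_{AE}-\Pi_{BE}\,|v\rangle\;t\log(1/t)+O(t).
\end{align}
The coefficient of $t\log(1/t)$ is nonnegative by \eqref{eq:repair}. The perturbation $\sqrt t\ket v_{ABF}\ket0_{E'}$ gives the other half of (b).
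\end{proof}

We will apply the lemma through three consequences, each of which also holds after exchanging $A$ with $B$ or $E$ with $F$. Let $U_A$ and $U_B$ be the ranges of the projectors $\Pi_{AE}-\Pi_{ABE}$ and $\Pi_{BE}-\Pi_{ABE}$. By (b), the map $(u,u')\mapsto P(u+u')$ is a contraction on $U_A\oplus U_B$. That is,
\begin{align}\label{eq:contr}
2\,\mathrm{Re}\,\langle u|u'\rangle\le\|(\I-P)(u+u')\|^2\qquad(u\in U_A,\ u'\in U_B).
\end{align}
If $Pu=u$, multiplying $u$ by large scalars shows that $u\perp U_B$. Taking $u=v-\Pi_{ABE}v$, we find
\begin{align}\label{eq:fill}
Pv=\Pi_{AE}v=v\quad\Longrightarrow\quad\Pi_{BE}v=\Pi_{ABE}v .
\end{align}
In particular, a vector fixed by $P$, $\Pi_{AE}$ and $\Pi_{BE}$ lies in $V_{ABE}$. Finally, call $\xi\in\M\otimes E\otimes F$ \textit{flat} if it is orthogonal to $V_X\otimes V_{X^c}$ for each of $X=E,AE,BE,ABE$, where $X^c$ is the complement of $X$ in $ABEF$. Since $(\log\omega_X)\ket\omega\in V_X\otimes V_{X^c}$, part (a) gives
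\begin{align}\label{eq:flat}
\langle\xi|\Lambda|\omega\rangle=0\qquad\text{for every flat }\xi .
\end{align}

\section{Main result}

For $0<p\le1$ and $0<\eta<1$, consider the entangled two-qubit states
\begin{align}
\rho_{p,\eta}=(1-p)\ketbra{00}{00}+p\ketbra{\psi_\eta}{\psi_\eta},\qquad
\ket{\psi_\eta}=\sqrt\eta\ket{10}+\sqrt{1-\eta}\ket{01}.
\end{align}
At $p=1$ these are, up to local unitaries, all the pure entangled states. We first compute their squashed entanglement. Throughout, $\kket M=\sum_{i,j}M_{ij}\ket i_E\ket j_F$.

\begin{theorem}\label{thm:value}
For all $0<p\le1$ and $0<\eta<1$,
\begin{align}\label{eq:value}
\Esq(\rho_{p,\eta})=E_2(\rho_{p,\eta})=h_2\left(\frac{1+(2\eta-1)p}{2}\right)-h_2\left(\frac{1+p}{2}\right).
\end{align}
Every other state $\rho$ supported in $\mathrm{span}\{\ket{00},\ket{\psi_\eta}\}$ with $\langle\psi_\eta|\rho|\psi_\eta\rangle=p$ has strictly larger squashed entanglement.
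\end{theorem}
\begin{proof}
Let $\rho$ be any state supported in this span with $\langle\psi_\eta|\rho|\psi_\eta\rangle=p$. A purified extension has the form
\begin{align}\label{eq:Wform}
\ket\omega=\ket{00}\kket{M_0}+\ket{\psi_\eta}\kket{M_1}.
\end{align}
We pad $M_0,M_1$ with zeros to make them square. They satisfy \eqref{eq:norms} with $\kappa=\langle00|\rho|\psi_\eta\rangle$. The coefficient matrices of $\omega$ across the cuts $AE|BF$, $BE|AF$, $ABE|F$ and $E|ABF$ are $T_\eta$, $T_{1-\eta}$, $T_1$ and $T_0$, the last two up to zero blocks. So $I(\omega)$ is the left side of \eqref{eq:int}. Writing $x=(2y-1)p$, Lemmas~\ref{lem:ineq} and~\ref{lem:int} give
\begin{align}\label{eq:lower}
I(\omega)\ge\int_1^\infty|g'(y)|\,\max\left\{0,\;x-1+\frac{|\kappa|^2}{x}\right\}dy .
\end{align}
The right side does not depend on the extension. It is strictly larger for $\kappa\ne0$ than for $\kappa=0$.

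Now consider the four-qubit state
\begin{align}\label{eq:W}
\ket W=\sqrt p\,\ket{\psi_\eta}_{AB}\ket{00}_{EF}+\sqrt{\frac{1-p}{2}}\,\ket{00}_{AB}\left(\ket{10}+\ket{01}\right)_{EF},
\end{align}
which extends $\rho_{p,\eta}$. Here $M_1=\sqrt p\ketbra{0}{0}$ and $M_0=\sqrt{(1-p)/2}\,(\ketbra{1}{0}+\ketbra{0}{1})$. For every $y\ge0$, the matrix $\sigma_y=\tilde\sigma_y$ has eigenvalues $(1+x)/2$, $(1-x)/2$, $0$, $0$. Hence $N(y)=\max\{0,x-1\}$ for all $y>1$, and $W$ achieves equality in \eqref{eq:lower} with $\kappa=0$. The same eigenvalues at $y=\eta,1-\eta,1,0$ show that $\frac12I(W)$ is the right side of \eqref{eq:value}.
\end{proof}

For example, two qubits of the $n$-qubit $W$ state have squashed entanglement $1-h_2(\frac12+\frac1n)$.

The squashed entanglement of a channel is the largest squashed entanglement between its output and a reference system, over pure inputs~\cite{TGW}. The extension \eqref{eq:W} divides the environment equally between $E$ and $F$. This is the balanced beam splitter construction of~\cite{TGW}, applied to amplitude damping in~\cite{PLOB}. The resulting upper bound is evaluated in~\cite{Pir}, and Theorem~\ref{thm:value} shows that it is exact.

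\begin{corollary}
The qubit amplitude damping channel $\mathcal A_\gamma$ with damping probability $0<\gamma<1$ has
\begin{align}
\Esq(\mathcal A_\gamma)=\max_{0\le q\le1}\left[h_2\big(q(1-\gamma/2)\big)-h_2(q\gamma/2)\right].
\end{align}
\end{corollary}
\begin{proof}
For $0<q<1$, damping the second qubit of $\sqrt{1-q}\ket{10}+\sqrt q\ket{01}$ gives $\rho_{p,\eta}$ with $p=1-q\gamma$ and $p\eta=1-q$. By \eqref{eq:value}, its squashed entanglement is the expression in brackets. For the upper bound, extend the output of an arbitrary input using the isometry into $BEF$ given by $\ket0\mapsto\ket{000}$ and $\ket1\mapsto\sqrt{1-\gamma}\ket{100}+\sqrt{\gamma/2}\,(\ket{010}+\ket{001})$. The CMI $S(B|E)+S(B|F)$ is a concave function of the input density matrix, and it is unchanged by a phase flip of the input. It is therefore largest at a diagonal input, where it is twice the expression in brackets.
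\end{proof}

We now show that there are no other entangled examples.

\begin{theorem}\label{thm:class}
A two-qubit state $\rho$ satisfies $E_D(\rho)=\Esq(\rho)$ for some finite $D$ if and only if it is separable or equals some $\rho_{p,\eta}$ up to local unitaries.

Moreover, suppose that $\rho$ is entangled and either has rank three, or has rank two and a support spanned by product vectors. Then $E_{D+1}(\rho)<E_D(\rho)$ for every $D\ge1$.
\end{theorem}

The second statement includes the dephased Bell pairs, for which it replaces the dimension $3D+2$ of~\cite{AS} by $D+1$.

\begin{proof}
A separable state has a finite classical extension with zero CMI, and Theorem~\ref{thm:value} deals with $\rho_{p,\eta}$, including the pure entangled states. So let $\rho$ be entangled, of rank at least two, and suppose that $E_D(\rho)=E_{D+1}(\rho)$. This holds in particular if $E_D(\rho)=\Esq(\rho)$. Take a purified minimizer $\omega$ for $E_D(\rho)$, and shrink $E$ and $F$ to its supports. Lemma~\ref{lem:opt} applies. Since $\Tr\Lambda\rho=I(\omega)>0$, we cannot have $\Lambda\le0$.

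The product vectors in $\M$ are the zeros of a quadratic form, the determinant. If $\dim\M=2$, this form does not vanish identically on $\M$, because $\rho$ is entangled. Up to scalars it then has two distinct zeros or one double zero. If $\dim\M=3$, the vector spanning $\ker\rho$ is product or entangled. Together with full rank, this makes five cases. In Cases 1, 3 and 4 we reach a contradiction from (a) and (b) alone, which proves the second statement. In Cases 2 and 5 we assume $E_D(\rho)=\Esq(\rho)$ and also use (c).

\vspace{4mm}\noindent
\textbf{Case 1 (rank two, two product vectors):} Write
\begin{align}
\ket\omega=\ket{a_0b_0}\kket{M_0}+\ket{a_1b_1}\kket{M_1},\qquad M_0,M_1\neq0 .
\end{align}
The vectors $a_0,a_1$ are independent, and so are $b_0,b_1$, since otherwise every vector of $\M$ would be product. Hence $V_{AE}=a_0\otimes\ran M_0+a_1\otimes\ran M_1$, and similarly for $V_{BE}$, $V_{AF}$ and $V_{BF}$. By \eqref{eq:fill}, $\ket{a_0b_0}\otimes\ran M_0\subseteq V_{ABE}$. This and the corresponding statement for $F$ say that
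\begin{align}
M_0(\ker M_1)=\ran M_0,\qquad M_0^\dagger(\ker M_1^\dagger)=\ran M_0^\dagger .
\end{align}
So we can choose $e\in\ker M_1^\dagger$ with $M_0^\dagger e\ne0$, and then $f\in\ker M_1$ with $\langle e|M_0|f\rangle\ne0$.

For each of the four cuts, the partial inner product of $\kket{ef^\dagger}$ with a vector of $V_X\otimes V_{X^c}$ is a multiple of $\ket{a_0b_0}$. Thus $\ket v\kket{ef^\dagger}$ is flat whenever $v\in\M$ is orthogonal to $\ket{a_0b_0}$, and \eqref{eq:flat} gives $\langle v|\Lambda|a_0b_0\rangle=0$. So $\ket{a_0b_0}$ is an eigenvector of $\Lambda$, and by symmetry so is $\ket{a_1b_1}$. Their eigenvalues are nonpositive by (a). Hence $\Lambda\le0$, a contradiction.

\vspace{4mm}\noindent
\textbf{Case 2 (rank two, one product vector):} After local unitaries the product vector is $\ket{00}$. It is a double zero of the determinant exactly when $\M\perp\ket{11}$. Adjusting phases, $\M=\mathrm{span}\{\ket{00},\ket{\psi_\eta}\}$ for some $0<\eta<1$, and $\omega$ has the form \eqref{eq:Wform}. Put $p=\Tr M_1^\dagger M_1>0$.

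Both $V_{AE}$ and $V_{BE}$ contain $\ket0\otimes\ran M_1$. By \eqref{eq:fill}, $\ket{00}\otimes\ran M_1\subseteq V_{ABE}$. This and the corresponding statement for $F$ provide matrices $R$ and $L$ with
\begin{align}\label{eq:LR}
M_0R=M_1,\quad M_1R=0,\qquad LM_0=M_1,\quad LM_1=0 .
\end{align}
With $Z=M_1^\dagger$, define $\ket\xi=\ket{00}\kket{N_0}+\ket{\psi_\eta}\kket{N_1}$ by
\begin{align}
N_0^\dagger=-RZL,\qquad N_1^\dagger=ZL+RZ .
\end{align}
Let $\hat T_y$ be the matrix $T_y$ of \eqref{eq:T} with $N_i$ in place of $M_i$. Using \eqref{eq:LR}, for all $0\le y\le1$,
\begin{align}
T_y\hat T_y^\dagger\,T_y=
\begin{pmatrix}-yM_1ZL&\sqrt y\,(M_0ZL+M_1Z)\\0&yM_1ZL\end{pmatrix}
\begin{pmatrix}M_0&\sqrt{1-y}\,M_1\\ \sqrt y\,M_1&0\end{pmatrix}=0 .
\end{align}
Across a cut where $\omega$ has coefficient matrix $T_y$, the space $V_X\otimes V_{X^c}$ consists of the matrices $T_yYT_y$. So $\xi$ is flat. Again by \eqref{eq:LR}, $\Tr N_1^\dagger M_0=2p$, while the other three traces $\Tr N_i^\dagger M_j$ vanish. Therefore \eqref{eq:flat} reads $2p\,\langle\psi_\eta|\Lambda|00\rangle=0$. Applying (c) to the vector \eqref{eq:W},
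\begin{align}
2\Esq(\rho)=\Tr\Lambda\rho=\Tr\Lambda\rho_{p,\eta}\le I(W)=2\Esq(\rho_{p,\eta}).
\end{align}
By the strict part of Theorem~\ref{thm:value}, $\rho=\rho_{p,\eta}$.

\vspace{4mm}\noindent
\textbf{Case 3 (rank three, product kernel):} After local unitaries the kernel is spanned by $\ket{11}$, and
\begin{align}
\ket\omega=\ket{00}\kket{M_{00}}+\ket{10}\kket{M_{10}}+\ket{01}\kket{M_{01}},
\end{align}
with all three matrices nonzero. Consider the operators $a=\langle0|_A\Pi_{AE}|0\rangle_A$ and $b=\langle0|_B\Pi_{BE}|0\rangle_B$ on $E$, and let $J_A,J_B$ be their spectral projectors for the eigenvalue $1$. Then
\begin{align}
\ran J_A&=\{x:\ket0\otimes x\in V_{AE}\}\supseteq\ran M_{01},\nonumber\\
\ran J_B&=\{x:\ket0\otimes x\in V_{BE}\}\supseteq\ran M_{10}.
\end{align}
Every vector of $V_{AE}\otimes\ket0_B$ is fixed by $P$, so \eqref{eq:fill} gives $\Pi_{BE}\Pi_{AE}|0\rangle_B=\Pi_{ABE}|0\rangle_B$. It follows that $b\,\Pi_{AE}=\langle0|_B\Pi_{ABE}|0\rangle_B$ is Hermitian. Hence $b$ and $J_B$ commute with $\Pi_{AE}$, and so $J_B$ commutes with $J_A$.

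If $J_AJ_B=0$, then $J_B\ket\omega$ has no $\ket{01}$ term and $(\I-J_B)\ket\omega$ has no $\ket{10}$ term. Their $AB$ marginals are then separable and sum to $\rho$, which is impossible. So there is a nonzero $x\in\ran J_A\cap\ran J_B$. By \eqref{eq:fill}, $\ket{00}\otimes x\in V_{ABE}$. That is, for some $f_0$,
\begin{align}\label{eq:f0}
M_{00}f_0=x,\qquad M_{10}f_0=M_{01}f_0=0 .
\end{align}
Next, for any $f$, the vector $J_B(\ket{00}\otimes M_{00}f+\ket{10}\otimes M_{10}f)$ is fixed by $P$, $\Pi_{AE}$ and $\Pi_{BE}$, and so lies in $V_{ABE}$. This gives $f'$ with $M_{10}f'=M_{10}f$ and $M_{01}f'=0$. Thus $\ker M_{10}+\ker M_{01}$ is the whole space. Exchanging $E$ and $F$, the same is true of $\ker M_{10}^\dagger+\ker M_{01}^\dagger$. Consequently,
\begin{align}\label{eq:indep}
M_{01}(\ker M_{10})=\ran M_{01},\qquad\ran M_{10}\cap\ran M_{01}=\{0\}.
\end{align}
Exchanging $A$ and $B$ if necessary, we may assume that $x\notin\ran M_{10}$.

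For $e\in\ker M_{10}^\dagger$ and $f\in\ker M_{10}$, the vector $\ket{10}\kket{ef^\dagger}$ is annihilated by $\Pi_{AE}$ and $\Pi_{AF}$, hence also by $\Pi_{ABE}$ and $\Pi_{ABF}$. So it is flat. With $\alpha=\langle10|\Lambda|00\rangle$ and $\beta=\langle10|\Lambda|01\rangle$, equation \eqref{eq:flat} becomes
\begin{align}
(\alpha M_{00}+\beta M_{01})(\ker M_{10})\subseteq\ran M_{10}.
\end{align}
Now \eqref{eq:f0} forces $\alpha=0$, and then \eqref{eq:indep} forces $\beta=0$. So $\Lambda$ is block diagonal with respect to $\mathrm{span}\{\ket{10}\}\oplus\mathrm{span}\{\ket{00},\ket{01}\}$. Both blocks consist of product vectors, so $\Lambda\le0$ by (a), a contradiction.

\vspace{4mm}\noindent
\textbf{Case 4 (rank three, entangled kernel):} After local unitaries the kernel is spanned by a unit vector $\ket\chi=s\ket{01}-t\ket{10}$ with $s,t>0$. Identify both $A$ and $B$ with $\mathbb C^2$, and put $\Gamma=\mathrm{diag}(s,t)$. Writing $\ket\omega=\sum_{i,j}\ket{ij}\kket{M_{ij}}$, we have $sM_{01}=tM_{10}$, and therefore
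\begin{align}\label{eq:swap}
\begin{pmatrix}M_{00}&M_{10}\\M_{01}&M_{11}\end{pmatrix}
=\Gamma\begin{pmatrix}M_{00}&M_{01}\\M_{10}&M_{11}\end{pmatrix}\Gamma^{-1}.
\end{align}
Hence $V_{BE}=\Gamma V_{AE}$. In particular $V_{AE},V_{BE},V_{AF},V_{BF}$ all have the same dimension $r$.

The identity \eqref{eq:swap} also holds for the components of any $v\in\M\otimes E$. So such a $v$ is fixed by $\Pi_{AE}$ if and only if it is fixed by $\Pi_{BE}$. By \eqref{eq:fill}, $V_{ABE}$ is then exactly the kernel of the map
\begin{align}
\langle\chi|:V_{AE}\otimes B\to E .
\end{align}
This map is onto, because $s,t>0$ and $V_E=E$. Since $\dim V_{ABE}=\dim F$, we obtain $\dim E+\dim F=2r$. Exchanging $E$ and $F$ if necessary, we assume $\dim E\ge r$. Taking the adjoint of the map shows that $U_A=\Pi_{AE}(\chi\otimes E)$ and that $G_A=\langle\chi|\Pi_{AE}|\chi\rangle$ is positive definite on $E$. The same statements hold for $B$.

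For $2\times2$ block matrices $X,Y$ with entries acting on $E$, expanding both sides verifies that
\begin{align}
\langle\chi|X_{AE}Y_{BE}|\chi\rangle=\mathrm{Tr}_{\mathbb C^2}(\Gamma X\Gamma)\,\mathrm{Tr}_{\mathbb C^2}(Y)-\mathrm{Tr}_{\mathbb C^2}(\Gamma X\Gamma\,Y).
\end{align}
Take $X=\Pi_{AE}$ and $Y=\Pi_{BE}$. The Hermitian matrix $\Gamma X\Gamma$ has range $V_{BE}$, so $\Gamma X\Gamma\,Y=\Gamma X\Gamma$, and its partial trace is $G_A$. With $\tau=\mathrm{Tr}_B\,\Pi_{BE}$ we get
\begin{align}\label{eq:C}
\langle\chi|\Pi_{AE}\Pi_{BE}|\chi\rangle=G_A(\tau-\I).
\end{align}
Let $x'$ be an eigenvector of $\tau$ with eigenvalue $\mu$, and put $x=-G_A^{-1}G_Bx'$. Apply \eqref{eq:contr} to $u=\Pi_{AE}(\chi\otimes x)$ and $u'=\Pi_{BE}(\chi\otimes x')$. The right side is $\|G_Ax+G_Bx'\|^2=0$, and the left side is $-2(\mu-1)\langle x'|G_B|x'\rangle$. Hence $\tau\ge\I$. But $\Tr\tau=r\le\dim E$, so $\tau=\I$. By \eqref{eq:C}, $U_A\perp U_B$, which means that $\Pi_{AE}\Pi_{BE}=\Pi_{ABE}$.

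The two projectors therefore commute, and so do the $*$-algebras on $E$ generated by their entries. As in~\cite{BV}, this gives a decomposition $E=\bigoplus_jE_j\otimes E_j'$ with $\Pi_{ABE}=\bigoplus_j\pi_j\otimes\pi_j'$, where $\pi_j$ and $\pi_j'$ are projectors on $AE_j$ and $BE_j'$. Tracing $E$ out of the $j$th summand leaves a positive operator $\alpha_j\otimes\beta_j$ that annihilates $\chi$. Since $\chi$ has Schmidt rank two, either factor must vanish if the other is invertible. So $\alpha_j\otimes\beta_j$ has rank at most one. The contribution of the $j$th diagonal block of $\omega_{ABE}$ to $\rho$ is at most $\alpha_j\otimes\beta_j$, and is thus a multiple of a product state. Hence $\rho$ is separable, a contradiction.

\vspace{4mm}\noindent
\textbf{Case 5 (rank four):} Call a vector $\phi$ \textit{tight} if $I(\phi)=\Tr\Lambda\phi_{AB}$. Our $\omega$ is tight and has positive CMI. Keeping $\Lambda$ fixed, replace $\omega$ by a tight vector with positive CMI for which $\dim E+\dim F$ is smallest. Its marginal need no longer be $\rho$. By (c), it is an unconstrained minimizer of $I(\phi)-\Tr\Lambda\phi_{AB}$ over all dimensions. Hence $K\ket\omega=\Lambda\ket\omega$, and \eqref{eq:logterm} gives (b) with $P=\I$. By \eqref{eq:contr},
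\begin{align}\label{eq:comm}
\Pi_{AE}\Pi_{BE}=\Pi_{ABE},\qquad\Pi_{AF}\Pi_{BF}=\Pi_{ABF}.
\end{align}
For $X\in\{A,B\}$ and $Y\in\{E,F\}$, put $Q_{XY}=\Pi_{XY}(\log\omega_{XY}-\log\omega_Y)\Pi_{XY}$. We proceed in three steps.

\textit{First, a Hermitian operator on $Y$ that commutes with $\Pi_{XY}$ and $Q_{XY}$ is scalar.} By symmetry take $XY=BE$. Let $e_j$ be the spectral projectors of the operator, and put $\phi^j=e_j\omega$. Since $\sum_j\phi^j_{ABF}=\omega_{ABF}$, concavity of conditional entropy gives $\sum_jS(B|F)_{\phi^j}\le S(B|F)_\omega$. Each $\phi^j_{BE}$ is supported in $V_{BE}$, so monotonicity of the relative entropy $D(\phi^j_{BE}\|\omega_{BE})$ under $\mathrm{Tr}_B$ gives
\begin{align}
\sum_jS(B|E)_{\phi^j}\le-\sum_j\Tr\phi^j_{BE}Q_{BE}=-\Tr\omega_{BE}Q_{BE}=S(B|E)_\omega .
\end{align}
Thus $\sum_jI(\phi^j)\le I(\omega)=\sum_j\Tr\Lambda\phi^j_{AB}$. By (c), every $\phi^j$ is tight, and one of them has positive CMI. Minimality of $\dim E+\dim F$ forces $e_j=\I$ for this $j$.

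\textit{Second, $\mathrm{Tr}_A\Pi_{AE}$ and $\mathrm{Tr}_A\Pi_{AF}$ are scalar.} We have $(K-\Lambda)\Pi_{ABE}=0$. Multiplying on the left by $(\I-\Pi_{AE})\Pi_{BE}$ and using \eqref{eq:comm} gives
\begin{align}
(\I-\Pi_{AE})\left(Q_{BE}+\Pi_{BE}\Lambda\Pi_{BE}\right)\Pi_{AE}=0 .
\end{align}
The middle factor is Hermitian, so it commutes with $\Pi_{AE}$. That is,
\begin{align}
[Q_{BE},\Pi_{AE}]+\Pi_{BE}[\Lambda,\Pi_{AE}]\Pi_{BE}=0 .
\end{align}
The operators $\Lambda$ and $\Pi_{AE}$ overlap only on $A$, so $\mathrm{Tr}_A[\Lambda,\Pi_{AE}]=0$. Hence $\mathrm{Tr}_A\Pi_{AE}$ commutes with $Q_{BE}$. It also commutes with $\Pi_{BE}$, so it is scalar by the first step. The argument for $F$ is the same.

We record a consequence. Let $\Pi$ be a projector on $A\otimes Y$, for any space $Y$, with $\mathrm{Tr}_A\Pi$ scalar. If an operator $x$ on $Y$ preserves $\ran\Pi$, then it commutes with $\Pi$. Indeed $x\Pi=\Pi x\Pi$, so
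\begin{align}\label{eq:bal}
\|\Pi x(\I-\Pi)\|_2^2=\|\Pi x\|_2^2-\|x\Pi\|_2^2=\Tr[\Pi(xx^\dagger-x^\dagger x)]=0 .
\end{align}
This applies to $\Pi_{AE}$. It also applies to $\Pi_{ABF}$ with $Y=V_{BF}$, since $\mathrm{Tr}_A\Pi_{ABF}=(\mathrm{Tr}_A\Pi_{AF})\Pi_{BF}$.

\textit{Third, the $*$-algebra $\mathcal C$ of operators on $E$ that commute with $\Pi_{AE}$ consists of scalars.} Let $z\in\mathcal C$. Since $z^\dagger$ preserves $V_{AE}$, we have $z^\dagger\ket\omega=w\ket\omega$ for some operator $w$ on $V_{BF}$. This equation shows that $w$ preserves $V_{ABF}$, and by \eqref{eq:bal} so does $w^\dagger$. Therefore $w^\dagger\ket\omega=z'\ket\omega$ for some operator $z'$ on $E$, and
\begin{align}
z'\omega_{AE}=\mathrm{Tr}_{BF}\big(w^\dagger|\omega\rangle\langle\omega|\big)=\mathrm{Tr}_{BF}\big(|\omega\rangle\langle\omega|w^\dagger\big)=\omega_{AE}\,z .
\end{align}
So $z'$ preserves $V_{AE}$, and $z'\in\mathcal C$ by \eqref{eq:bal}. Tracing out $A$ gives $z'=\omega_Ez\omega_E^{-1}$. Thus $\mathcal C$ is invariant under conjugation by $\omega_E$, and is spanned by eigenvectors of this map. For an eigenvector $z$ with eigenvalue $\mu>0$, we have both $\omega_Ez=\mu z\omega_E$ and $\omega_{AE}z=\mu z\omega_{AE}$. Hence
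\begin{align}
[\log\omega_E,z]=(\log\mu)\,z,\qquad[\log\omega_{AE},z]=(\log\mu)\,z\,\Pi_{AE},
\end{align}
and $z$ commutes with $Q_{AE}$. So all of $\mathcal C$ commutes with $Q_{AE}$, and the first step proves the claim.

By \eqref{eq:comm}, the entries of $\Pi_{BE}$ lie in $\mathcal C$. Hence $\Pi_{BE}=\Pi_B\otimes\I_E$, and by symmetry $\Pi_{BF}=\Pi_B\otimes\I_F$. With $k=\dim V_B$,
\begin{align}
\dim F=\dim V_{ABE}=k\dim V_{AE}=k\dim V_{BF}=k^2\dim F .
\end{align}
So $k=1$, and $I(\omega)=0$. This contradiction completes the proof.
\end{proof}

\section{Conclusion}

We have determined which two-qubit states have a finite dimensional optimal extension for squashed entanglement. For an entangled pair of qubits, either one conditioning qubit is enough or no finite dimension is. The first alternative holds exactly for the states $\rho_{p,\eta}$, up to local unitaries, and their squashed entanglement is given by \eqref{eq:value}. In particular, suppose that half of a Bell pair passes through a qubit channel that is not entanglement breaking. The squashed entanglement of the output is attained in finite dimension if and only if the channel is amplitude damping, possibly with zero damping, up to unitaries at its input and output.

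For two qubits, then, a cardinality bound does hold among the states whose squashed entanglement is attained. We do not know whether such a bound, depending only on $\dim A$ and $\dim B$, exists for larger systems.

\end{document}
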